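# The second-order term of the 2-matching bound for random Euclidean TSP instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dropping all subtour elimination constraints from the integer model of the *traveling salesman problem* (*TSP*) leaves the *weighted 2-matching problem*. Pferschy and Staněk proved that its optimal value $M_n$ on $n$ uniform points in the unit square is asymptotically $\alpha\sqrt n$.

We determine the next term: $\mathbb E M_n=\alpha\sqrt n+\gamma+o(1)$ for a constant $\gamma>0$. The usual subadditive argument only bounds this term, because cutting the square causes an error of the same order. We control that error by exchanging *alternating trails* between solutions.

Together with a recent central limit criterion of Su, our result shows that $M_n-\alpha\sqrt n$ itself has a normal limit.

## 1 Introduction

Let $X$ be a finite set in the plane, and let $d_e$ be the Euclidean length of an edge $e$ of the complete graph on $X$. The weighted 2-matching problem is

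$$\text{minimize }\sum_e d_ex_e\quad\text{s.t.}\quad\sum_{e\ni v}x_e=2\ \ \forall\, v\in X,\qquad x_e\in\{0,1\}.$$

Its solutions cover $X$ by disjoint cycles with at least three vertices each. We write $M(X)$ for the optimal value, with $M(X)=0$ if $|X|<3$. We write $M_n$ for this value on a *random Euclidean graph*, i.e. on $n$ independent uniform points in $[0,1]^2$.

This problem is the first iteration of the TSP algorithm studied by Pferschy and Staněk [10]. Their theorem states that $M_n/\sqrt n$ converges completely to a constant $\alpha>0$. We prove that there are constants $\gamma,\sigma>0$ with

$$\mathbb E M_n=\alpha\sqrt n+\gamma+o(1),\qquad M_n-\alpha\sqrt n\ \Longrightarrow\ \mathcal N(\gamma,\sigma^2).$$

The first statement is our main contribution. The second combines it with a criterion of Su [12].

Section 2 describes the approach and earlier work. Section 3 shows that two good solutions differ in few long trails, and Section 4 studies the cost of cutting these trails. The boundary term is obtained in Section 5, and the main result, Theorem 18, follows in Section 6.

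## 2 General approach

To compare different squares, we try to pass from one solution to another inside a wide strip. Only the alternating trails that cross the strip obstruct this, and we prove that they are sparse. Cutting them leaves loose ends, which can be joined at some cost $\tau$ per unit distance. If $\tau=0$, gluing is asymptotically free. If $\tau>0$, we show that all good solutions are close to one 2-matching of the whole plane, and we measure the boundary effect against it.

Square root asymptotics go back to Beardwood, Halton and Hammersley [2]. Frieze and Pegden [3] also obtained the first-order law for 2-matchings, and showed that $\alpha$ is smaller than the TSP constant. For the classical planar functionals, the error in the mean is known to be $O(1)$; see Alexander [1], Yukich [13], and Koo and Lee [6]. For the TSP, Rhee [11] showed that it stays between two positive constants. Su [12] proved central limit theorems for tours, matchings and the Held–Karp bound, all centered at the exact expectation. To our knowledge, convergence of the error in the mean has not been proved for any of these three problems or for 2-matchings.

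We borrow several ideas. Boundary functionals are due to Redmond and Yukich (see [13]). Section 3 combines the isolation principle of [8] with the fact that small fluctuations force rigidity, familiar from point processes [4]. Krishnan and Ray [7] exclude infinite alternating paths in a lattice monomer-dimer model by a different argument. Section 5.2 uses the domain wall picture of planar spin systems (cf. [9]).

### 2.1 Cutting and patching

Let $\eta$ be a Poisson process of intensity one in the plane. Rectangles $R$ are closed and axis-parallel, with area $|R|$ and perimeter $\operatorname{per}(R)$. Put $Q_r=[0,r]^2$ and $M(R)=M(\eta\cap R)$. Length is denoted by $\ell$, and $C,c$ are positive absolute constants that may change from line to line.

We ignore null events, such as a point of $\eta$ lying on a prescribed line. For a bounded number of points and segments, the geometric conditions below are semialgebraic. Hence our extrema are measurable for the completed measure, and near-optimizers can be chosen measurably.

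**Definition 1 (drawing, free 2-matching).** A *drawing* is a locally finite union of segments. Its *edges* are its maximal segments with no point of $\eta$ in their relative interior. The *degree* of a point is the number of edges ending there. A *defect* is a point of $\eta$ whose degree is not 2, or any other point of positive degree. For a drawing in $R$, only points of $R$ count.

A *free 2-matching* of $R$ is a drawing in $R$ with no defect in the interior and no edge along $\partial R$. Its edge ends on $\partial R$ are called *terminals*. Let $B(R)$ be the infimum of the lengths of free 2-matchings. The *excess* of $G$ is $\operatorname{ex}_R(G)=\ell(G\cap R)-B(R)$.

Set operations on drawings are understood up to isolated points.

**Definition 2 (patch).** Put $\rho(z)=18t$, where $t\ge1$ is least such that each of the eight rectangles of size $1\times t$ or $t\times1$ with a corner at $z$ contains three points of $\eta$. A *patch* is a finite multigraph with straight edges, together with finitely many points called *anchors*. Its *price* is its length plus the sum of $\rho$ over its anchors. It *anchors* a point if that point is an anchor or is connected to one through the union of the edges.

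The variable $\rho(z)$ has an exponential tail.

Let $\Gamma$ be a connected finite union of segments with an even number of marked points. Take a subgraph of $\Gamma$ whose odd vertices are the marked points, and double the rest of $\Gamma$. Adding one anchor gives a patch of length at most $2\ell(\Gamma)$. It anchors all of $\Gamma$ and is odd exactly at the marked points. We call this *sewing along* $\Gamma$.

**Lemma 3.** Let $R$ be a rectangle. Except in (b), assume that its sides are at least 2.

(a) Let $G$ be a drawing in $R$, and let $\Pi$ be a patch in $R$ that anchors all its defects. If all degrees in $G+\Pi$ are even, then $M(R)\le\ell(G)+\operatorname{price}(\Pi)$.

(b) If a segment of length $b$ cuts $R$ into rectangles $R_1,R_2$, then $0\le B(R)-B(R_1)-B(R_2)\le2b$.

(c) If $z$ is a corner of $R$, then $-\operatorname{per}(R)\le M(R)-B(R)\le2\operatorname{per}(R)+\rho(z)$.

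(d) If $F$ is an optimal 2-matching of $\eta\cap R$, and $S\subseteq R$ is a rectangle with corner $z$, then $\operatorname{ex}_S(F)\le2\operatorname{per}(S)+\rho(z)$.

(e) For a constant $\alpha$, both $\mathbb EB(R)$ and $\mathbb EM(R)$ equal $\alpha|R|+O(\operatorname{per}(R))$.

*Proof.* (a) We may assume that $R$ contains three points. Let $z$ be an anchor with $\rho(z)=18t$. Either one of its eight rectangles fits into $R$, or $\operatorname{diam}R\le3t$. In both cases we can join $z$ by doubled segments to three points of $\eta\cap R$ at cost at most $\rho(z)$. Every component meeting $\eta$ is now Eulerian and contains at least three of its points. Shortcut an Euler tour of each.

(b) The first inequality follows by restriction. For the second, take free 2-matchings of $R_1$ and $R_2$, and sew along the cut so that its interior points become even. Regard $\partial R$ as one vertex. An Euler tour of its component splits into walks from the boundary to the boundary. Shortcut these walks, and move terminals slightly if two edges coincide.

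(c) If $R$ contains three points, then $B(R)\le M(R)$. Otherwise join each point twice to the boundary. For the upper bound, sew along $\partial R$ and use (a).

(d) Replace $F\cap S$ by any free 2-matching of $S$, sew along $\partial S$, and use (a).

(e) By (b), $\mathbb EB([0,a]\times[0,b])$ is additive in $a$ up to $2b$. It is therefore within $2b$ of $a\,m(b)$ for some $m(b)$. Horizontal cuts show that $m$ is additive up to 2, so $|m(b)-\alpha b|\le2$ for some $\alpha$. Now use (c). ∎

Suppose that successive cuts of total length $b$ divide $R$ into rectangles $R_i$. By (b), every free 2-matching $G$ of $R$ satisfies

$$\sum_i\operatorname{ex}_{R_i}(G)\le\operatorname{ex}_R(G)+2b.\tag{1}$$

If a rectangle contains fewer than three points, we use the empty drawing as its solution and make each point an anchor. By Cauchy–Schwarz, this costs $O(1)$ in expectation. Hence $\mathbb EM$ is subadditive up to $O(1)$ per rectangle.

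### 2.2 Alternating trails

Let $G,G'$ be free 2-matchings of $R$. An *alternating trail* is a trail in $G\triangle G'$ whose edges come alternately from $G$ and $G'$, and whose inner vertices lie in $\eta$. Pairing the edges at each point decomposes $G\triangle G'$ into such trails. Each is either closed or *open*, i.e. joins two terminals. An *arc* is a subcurve of an alternating trail.

For a union $A$ of non-overlapping arcs, put

$$Y(A)=\ell(A\cap G')-\ell(A\cap G).$$

*Flipping* $A$ replaces $G$ by $G\triangle A$ and changes its length by $Y(A)$. Flipping $A$ in $G'$ changes that length by $-Y(A)$. New defects occur only at the ends of the arcs. So if $A$ consists of whole closed or open trails, then

$$-\operatorname{ex}_R(G)\le Y(A)\le\operatorname{ex}_R(G'),\qquad\operatorname{ex}_R(G\triangle A)\le\operatorname{ex}_R(G)+\operatorname{ex}_R(G').\tag{2}$$

## 3 Long alternating trails

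**Lemma 4.** Let $\kappa>0$ and $R=[0,a]\times[0,w]$, where $a\ge w$. Put

$$V=\sup\big[N-\kappa(\operatorname{ex}_R(G)+\operatorname{ex}_R(G'))\big].$$

The supremum runs over free 2-matchings $G,G'$ and families of $N$ edge-disjoint alternating trails from the bottom of $R$ to the top. If $w\ge w_0(\kappa)$, then $\mathbb EV\le\kappa a$.

*Proof.* By monotone convergence, we may restrict the terminals to a finite set, provided that we bound $\mathbb EV_+$ uniformly in that set. Label the points randomly, and choose the maximizer that comes first in a fixed order of the labeled structures.

We work on the event $\mathcal E=\{V>\kappa a/2\}$. There the two excesses sum to at most $N/\kappa$, and $a\le2N/\kappa$. Also $Nw\le\ell(G)+\ell(G')$. For $w\ge2/\kappa$ this gives $\ell(G)+\ell(G')\le4B(R)$.

**(1) Partial sums are bounded on average.** For a trail $P$ of the family, let $\phi_P(t)$ be the value of $Y$ on its arc from the bottom to its first point at height $t$. Flip the arcs with $\phi_P(t)<0$ in $G$, and the others in $G'$. All interior defects then lie at height $t$, so Lemma 3(b) gives, for almost every $t$,

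$$\sum_P|\phi_P(t)|\le\operatorname{ex}_R(G)+\operatorname{ex}_R(G')+4a\le JN,\qquad J=9/\kappa.$$

**(2) At some scales they hardly change.** Fix $\xi>0$. Choose $P$, a level $k\in\{0,\dots,K-1\}$ and $t\in[0,w]$ independently and uniformly. Let $I\ni t$ be the triadic subinterval of length $3^{-k}w$. Let $m_1,m_2,m_3$ be the averages of $\phi_P$ on its thirds, from bottom to top.

Put $\psi(u)=\sqrt{1+u^2}$. Telescoping over $k$ shows that

$$\tfrac13\sum_i\psi(m_i)-\psi\Big(\tfrac13\sum_im_i\Big)$$

has mean at most $J/K$. With probability at least $19/20$, all $|m_i|\le60J$, and then this expression is at least $c_J(m_3-m_1)^2$. So for a suitable $K=K(J,\xi)$, we have $|m_3-m_1|\le\xi$ with probability at least $9/10$.

Given $P$ and $I$, the height $t$ is uniform in $I$. Therefore, with probability at least $1/10-1/20$,

$$|m_3-m_1|\le\xi,\qquad t\text{ lies in the middle ninth of }I,\qquad|\phi_P(t)|\le20J.\tag{3}$$

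On the heights first reached along one edge, $\phi_P$ is affine with slope at least 1 in absolute value. One edge thus accounts for heights of measure at most $40J$ in (3). On average over $k$, at least $Nw/(800J)$ edges occur.

Fix $\lambda\ge1$. Call $x\in\eta\cap R$ *pinned at level $k$* if:

- it is farther than $\lambda$ from $\partial R$, and its edges in $G$ and $G'$ have length at most $\lambda$;
- its height is within $\lambda$ of the middle ninth of an interval $I$ of level $k$;
- some trail of the family visits $x$ before reaching the top third of $I$, and has $|m_3-m_1|\le\xi$ on $I$.

At most $28B(R)/\lambda$ edges are longer than $\lambda$ or share a point of $\eta$ with such an edge. For large $w$, every other edge found above has an end in $\eta$ that is pinned or within $\lambda$ of $\partial R$. Each point serves at most four edges.

**(3) Few points are pinned.** Fix all points but one, and let that point $x$ range over a unit cell. If $x$ is pinned, its neighbors in $G$ and $G'$ are among the finitely many points within $\lambda$ of the cell. Once these neighbors are specified, the labeled maximizer is determined. Indeed, the comparison of two structures with these neighbors does not involve the position of $x$.

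Fix such a choice, and one of the at most two trails through $x$. For large $w$, the cell and the neighbors lie strictly inside the middle third of $I$. So the first passage points for the outer thirds do not move with $x$. The first visit to $x$ contributes to $\phi_P$ on the whole top third, and no visit contributes on the bottom third. Hence

$$m_3-m_1=c_0\pm(|x-p|-|x-q|)+\theta\,(|x-p'|-|x-q'|).$$

Here $c_0$ and $\theta\in[-1,1]$ do not depend on $x$, and $p,q,p',q'$ are distinct neighbors. The last term occurs only if there is a second visit.

This function is analytic away from the neighbors. It is not constant, since it is not differentiable at $p$. Its level sets therefore have area zero. By compactness, the area of the part of the cell where $|m_3-m_1|\le\xi$ tends to zero with $\xi$, uniformly in $c_0$ and $\theta$.

Sum over the choices of neighbors and cap the sum at 1. The Mecke formula and dominated convergence bound the expected number of points pinned at any given level by $\omega_\lambda(\xi)aw$, where $\omega_\lambda(\xi)\to0$ as $\xi\to0$. Altogether,

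$$\frac{w}{800J}\,\mathbb E[N\mathbf 1_{\mathcal E}]\le C\big(aw/\lambda+\lambda a+\omega_\lambda(\xi)aw\big).$$

Choose $\lambda$, $\xi$, $K$ and $w_0$ in this order, so that $\mathbb E[N\mathbf 1_{\mathcal E}]\le\kappa a/2$. Then $\mathbb EV_+\le\kappa a$. ∎

**Corollary 5.** Let $\kappa>0$ and $w\ge w_1(\kappa)$, and let $R$ have both sides at least $w$. There is a random variable $Z\ge0$ with $\mathbb EZ\le\kappa|R|/w$ and the following property. For all free 2-matchings $G,G'$ of $R$, every family of non-overlapping arcs of diameter at least $w$ has at most $\kappa(\operatorname{ex}_R(G)+\operatorname{ex}_R(G'))+Z$ members.

*Proof.* Cut $R$ into horizontal slabs of widths between $w/8$ and $w/4$, and separately into such vertical slabs. Every arc of the family crosses a slab. Apply Lemma 4 with $\kappa/80$ in each slab, and use (1). ∎

## 4 Transport of defects

### 4.1 The tension

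**Definition 6 (move, string).** A *move* in $R$ replaces a drawing $G$ by $G\triangle A$, where $A$ is a finite drawing in the interior of $R$. It also adds a patch $\Pi$ in $R$ that anchors every new defect. Its *cost* is the change in length plus the price of $\Pi$. Its *boundary* is the set of odd points of $A+\Pi$. A *string* from $u$ to $v$ is a move with boundary $\{u,v\}$.

When moves are performed in succession, costs add and boundaries add modulo 2. A patch consisting of one straight segment is a string.

Let $G$ be a free 2-matching of a square $Q$ of side $r$. Consider strings in $Q$ between the two points at height $y$ on the vertical sides. Let $c(G,y)\in[0,r]$ be the positive part of the infimum of their costs, and put $\Theta_Q(G)=\int c(G,y)\,dy$. Let $D_Q(G,G')$ count the points of $\eta\cap Q$ at which $G$ and $G'$ have different edges. For $\Lambda\ge1$, define the nonnegative variables

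$$X_\Lambda(Q)=\sup_G\big[\Theta_Q(G)-\Lambda\operatorname{ex}_Q(G)\big],$$

$$X'_\Lambda(Q)=\sup_{G,G'}\big[D_Q(G,G')-\Lambda(\operatorname{ex}_Q(G)+\operatorname{ex}_Q(G'))\big].$$

Strings can be concatenated, so $\Theta$ is subadditive over square grids. Pack $Q_{r'}$ with a grid of $r$-squares. By (1), each of the two variables is at most its sum over the grid, plus $4\Lambda r'^2/r$, plus a remainder of mean $O(rr')$. The ergodic theorem gives, for either variable $X$,

$$\mathbb E\Big(\frac{X(Q_{r'})}{r'^2}-\frac{\mathbb EX(Q_r)}{r^2}-\frac{4\Lambda}{r}\Big)_+\longrightarrow0\qquad(r'\to\infty).$$

Thus the normalized means converge to their lower limit, and $X(Q_r)/r^2$ converges to that constant in $L^1$. As $\Lambda\to\infty$, the constants for $X_\Lambda$ decrease to a number $\tau\in[0,1]$, the *tension*. Those for $X'_\Lambda$ decrease to a number $\delta\ge0$.

We record two consequences. For each $\varepsilon>0$ there is $\Lambda$ such that, for every square $Q$ of sufficiently large side $r$ and all $G$,

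$$\Theta_Q(G)\le\tau r^2+\Lambda\operatorname{ex}_Q(G)+Z_Q,\qquad Z_Q\ge0,\quad\mathbb EZ_Q\le\varepsilon r^2.\tag{4}$$

Next, take near-maximizers while $\Lambda\to\infty$ slowly. This gives free 2-matchings $G^0,G^1,G^2$ of $Q_r$, each of mean excess $o(r^2)$, with

$$\mathbb E\Theta_{Q_r}(G^0)\ge(\tau-o(1))r^2,\qquad\mathbb ED_{Q_r}(G^1,G^2)\ge(\delta-o(1))r^2.\tag{5}$$

For a set $T=\{t_1<\dots<t_{2k}\}$ on a line, put $U(T)=\bigcup_i[t_{2i-1},t_{2i}]$.

**Lemma 7.** For each $\varepsilon>0$ there are $r$ and $C_\varepsilon$ with the following property. Let $S=[0,a]\times[0,r]$, where $a\ge r$. There is $Z\ge0$ with $\mathbb EZ\le\varepsilon a$ such that, for every finite set $T$ on the bottom side:

(a) some patch on that side with even degrees anchors $T$ at price at most $C_\varepsilon|T|+Z$;

(b) if $|T|$ is even, every free 2-matching $G$ of $S$ has a move in $S$ with boundary $T$ and cost at most
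$$\tau\,\ell(U(T))+C_\varepsilon|T|+\varepsilon\operatorname{ex}_S(G)+Z.$$

*Proof.* (a) Divide the side at the integers. Double each interval that meets $T$ and anchor its left end. The price is at most $(2+\lambda)|T|+\sum_j\rho(j,0)\mathbf 1\{\rho(j,0)>\lambda\}$. Take $\lambda$ large.

(b) Take $r\ge\Lambda/\varepsilon$ large enough for (4), and cut $S$ into $r$-squares and a remainder. Sum (4) over the squares whose bases lie in $U(T)$, and use (1). At some common height, these squares have strings of total cost at most

$$\tau\,\ell(U(T))+\varepsilon(\operatorname{ex}_S(G)+2a)+r^{-1}\sum_QZ_Q+|T|.$$

Connect them to $T$ by straight segments, at cost at most $4r$ per interval of $U(T)$. Finally, rename $\varepsilon$. ∎

### 4.2 Different good solutions make the tension vanish

**Lemma 8.** If $\delta>0$, then $\tau=0$.

*Proof.* Let $G=G^0$. By the triangle inequality, one of $G^1,G^2$, say $G'$, satisfies $\mathbb ED_{Q_r}(G,G')\ge(\delta/2-o(1))r^2$.

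Fix $\varepsilon>0$, and take $\Lambda$ from (4). Choose integers $s_1,w_1,s_2,\dots,w_{J-1},s_J$, each dividing the next, with $J>1+1/\varepsilon$. We require that:

- $s_1\ge\Lambda/\varepsilon$, and $s_1$ is large enough for (4);
- $4s_j$ divides $w_j$, and Corollary 5 holds for $w_j/4$ with $\kappa=\varepsilon/s_j$;
- $w_j\le\varepsilon s_{j+1}$.

Let $r\to\infty$ through multiples of $s_J$.

**(1) Choice of a scale.** Decompose $G\triangle G'$ into trails. Call a point of $\eta$ *active* if it lies on a trail that is open or has diameter greater than $2s_J$.

The remaining trails contain $o(r^2)$ points in mean. Indeed, fix $\xi>0$. By (2), only $o(r^2)$ of them have $|Y|>\xi$. These meet $o(r^2)$ unit cells, and so contain $o(r^2)$ points by Cauchy–Schwarz. As for the others, only finitely many closed trails of the complete graph with diameter at most $2s_J$ pass through a given point. Their alternating lengths are almost surely nonzero. So the intensity of points on one with $|Y|\le\xi$ tends to zero with $\xi$.

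Call a grid tile active if it contains an active point. Let $p_j$ be the expected fraction of active $s_j$-tiles. Cauchy–Schwarz on unit cells gives $p_j\ge\delta^2/8-o(1)$. Since $p_j$ increases with $j$, some $j$ has $p_{j+1}-p_j\le\varepsilon$. Write $s=s_j$, $w=w_j$ and $s'=s_{j+1}$.

**(2) Strings in an active tile.** Divide an active $s'$-tile $Q$ into horizontal bands $S$ of height $w$. For a row of $s$-tiles in $S$, let $f$ be the total width of its inactive tiles plus the sum of $\rho$ over all its tile centers. Choose the row in the middle half of $S$ with the least value $f_S$. Averaging over rows and summing over all bands of active tiles gives

$$w\,\mathbb E\sum_Sf_S\le2\varepsilon r^2+Cr^2/s\le C\varepsilon r^2.$$

Cut the trails at $\partial S$. Let $n_S$ count the resulting pieces in $S$ of diameter at least $w/4$. Corollary 5 and (1) give $sw\,\mathbb E\sum_Sn_S\le C\varepsilon r^2$ for large $r$.

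Call an active point of the chosen row *usable* if it is at least $w/4$ from the vertical sides of $S$. Every usable point lies on a piece counted by $n_S$. Start at the left end of the row and go straight to the leftmost usable point. Follow its piece to the rightmost usable point of that piece. Then go straight to the next usable point on the right, and repeat. Finish at the right end of the row. No piece is used twice.

Let $A_S$ be the union of the arcs followed. Form a patch from the straight segments, anchors at all tile centers of the row, and doubled segments from the ends of the arcs to the centers of their tiles. Its price satisfies

$$\pi_S\le f_S+C(sn_S+w).$$

Flipping $A_S$ with this patch is a string both for $G$ and for $G'$.

**(3) The strings are cheap.** Apply to $G'\cap Q$ all strings with $Y(A_S)>0$, and sew along $\partial Q$ with an anchor at a corner $z$. Lemma 3(a),(c) gives

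$$\sum_{S\subset Q}Y(A_S)_+\le\operatorname{ex}_Q(G')+\sum_{S\subset Q}\pi_S+12s'+\rho(z).$$

For every height $y$ in $S$, we have $c(G\cap Q,y)\le Y(A_S)_++\pi_S+2w$. Hence

$$\Theta_Q(G)\le w\Big(\operatorname{ex}_Q(G')+2\sum_{S\subset Q}\pi_S+14s'+\rho(z)\Big).$$

By (1) and the estimates above, the sum over active $s'$-tiles has mean at most $C\varepsilon r^2$. By (4) and (1), the sum over inactive $s'$-tiles has mean at most $\tau(1-p_{j+1})r^2+C\varepsilon r^2$. Thus (5) yields $\tau\le\tau(1-\delta^2/8)+C\varepsilon$. Let $\varepsilon\to0$. ∎

## 5 The boundary term

Put $g(a,b)=\mathbb EM([0,a]\times[0,b])-\alpha ab$. This function is symmetric, and $|g(a,b)|\le C(a+b)$ for $a,b\ge2$. We show that $g(L,L)/L$ converges, whatever the value of $\tau$.

### 5.1 Vanishing tension

**Lemma 9.** If $\tau=0$, then $g(L,L)/L$ converges.

*Proof.* We first show that for each $\varepsilon>0$ there is $w$ with

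$$|g(a+t,b)-g(a,b)-g(a'+t,b)+g(a',b)|\le\varepsilon b\qquad(a,a',b\ge w,\ t\ge0).\tag{6}$$

Let $F$ and $F'$ be optimal in $[-t,a]\times[0,b]$ and $[0,a']\times[0,b]$. Both rectangles contain $S=[0,w]\times[0,b]$. Suppose first that $S$ contains three points.

Decompose $F\triangle F'$ in $S$, and let $A$ be the union of the trails with an end on the right side. Take $F$ to the left of $S$, $F\triangle A$ in $S$, and $F'$ to the right of $S$. This is a drawing in $[-t,a']\times[0,b]$. Exchanging $F$ and $F'$ gives a drawing in $[0,a]\times[0,b]$. The total length is unchanged.

In both drawings, the defects form the set $T$ of left ends of the trails that cross $S$. Each has degree one, so $|T|$ is even. By Lemma 3(d) and (2), all four excesses in $S$ have mean at most $Cb$. Corollary 5 gives $\mathbb E|T|\le C\kappa b$. Apply both parts of Lemma 7 along the left side of $S$, and then Lemma 3(a). Since $\tau=0$, the mean extra cost is at most $C(C_\varepsilon\kappa+\varepsilon)b$.

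If $S$ contains fewer than three points, exchange the parts to the right of its left side and sew along that side. This event contributes $o(b)$ to the mean as $w\to\infty$.

Choose $\kappa$ small and $w$ large, and rename $\varepsilon$. This proves one inequality in (6). Exchanging $a$ and $a'$ proves the other.

By subadditivity, $\mu(b)=\lim_{a\to\infty}g(a,b)/a$ exists, and it is bounded in $b$. Average (6) over $a'=w,w+t,w+2t,\dots$ to obtain

$$|g(a,b)-g(w,b)-(a-w)\mu(b)|\le\varepsilon b\qquad(a,b\ge w).$$

Dividing by $b$ and letting $b\to\infty$ gives $|\mu(a)-\mu(w)|\le\varepsilon$. So $\mu$ has a limit $\mu_\infty$. Taking $a=b=L$ now shows that $g(L,L)/L\to2\mu_\infty$. ∎

### 5.2 Positive tension

Throughout this subsection $\tau>0$. By Lemma 8, $\delta=0$.

**Lemma 10.** There is a 2-matching $F^\infty$ of $\eta$, determined by $\eta$, with these properties.

(a) The law of $(\eta,F^\infty)$ is invariant under translations and rotations.

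(b) For each rectangle $R$ with corner $z$, we have $\operatorname{ex}_R(F^\infty)\le2\operatorname{per}(R)+\rho(z)$ and $\mathbb E\ell(F^\infty\cap R)=\alpha|R|$.

(c) Let $c_m$ be the positive part of the infimum cost of a string for $F^\infty$ in $[-m,m]^2$ from $(-m,0)$ to $(m,0)$. Then $\mathbb Ec_m\ge2\tau m$.

*Proof.* For each $k$, take an independent grid of mesh $k$, uniformly rotated and shifted. Let $H_k$ be the union of the optimal 2-matchings of its cells.

Fix $r$. With probability tending to one, a single cell contains both $Q_r$ and the disc of radius $\rho(0)$ about the origin. The proof of Lemma 3(d) then gives $\operatorname{ex}_{Q_r}(H_k)\le8r+\rho(0)$. So, as $k,k'\to\infty$, the intensity of points where $H_k$ and $H_{k'}$ differ has upper limit at most

$$r^{-2}\big(\mathbb EX'_\Lambda(Q_r)+C\Lambda r\big).$$

Since $\delta=0$, this upper limit is zero.

Along a subsequence with summable intensities, the two edges at every point eventually stop changing. Call the limit $F^\infty$. It is determined by $\eta$, by the zero-one law for the grids. Property (a) is inherited. Fatou's lemma gives the excess bound, and hence local finiteness. Stationarity and Lemma 3(e) give the mean.

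For (c), take $G^0$ from (5). Since $\delta=0$, we have $\mathbb ED_{Q_r}(G^0,F^\infty)=o(r^2)$. The edges of $F^\infty$ longer than $\lambda$ have a length per unit area that tends to zero as $\lambda\to\infty$. Therefore $(F^\infty\cap Q_r)\setminus G^0$ has mean length $o(r^2)$. The same holds for $G^0\setminus F^\infty$, because $G^0$ has mean excess $o(r^2)$.

At each height, line up translates of $[-m,m]^2$ across $Q_r$. Away from $\partial Q_r$, a box on which the two drawings differ has, within distance one, either a point counted by $D_{Q_r}$ or a unit length of their difference. So, on average over heights, the expected fraction of such boxes tends to zero. Cross these boxes by straight segments, and the others by the strings of $F^\infty$. This gives

$$\mathbb E\Theta_{Q_r}(G^0)\le\big(\mathbb Ec_m/(2m)+o(1)\big)r^2,$$

and (c) follows from (5). ∎

**Lemma 11.** For $0<\theta<\tau$ there is $\kappa>0$ such that, for large $m$, the following holds with probability at least $1-\theta$. Consider any move of $F^\infty$ in $[-m,m]^2$ that creates no defect above the horizontal axis, and whose boundary $T$ consists of at most $\kappa m$ points of that axis. Its cost is at least $\tau\,\ell(U(T))-\theta m$.

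*Proof.* Let $\mathcal E$ be the event that a cheaper move exists. Perform such a move on $\mathcal E$. Otherwise do nothing and set $T=\emptyset$. Call the resulting drawing $G$.

Take $r$ from Lemma 7 and put $S=[-m,m]\times[0,r]$. Then $G$ restricts to a free 2-matching of $S$. To bound its excess, replace it by an arbitrary free 2-matching of $S$. Keep the patch, and sew along the boundaries of $S$ and of the box. The move cost at most $2m$. So Lemmas 3(a),(c) and 10(b) give $\operatorname{ex}_S(G)\le Cm+2\rho(z)$, where $z$ is a corner of the box.

Now apply Lemma 7(b) to $G$ with the set $T\triangle\{(-m,0),(m,0)\}$. The two moves together form a string, of cost at most

$$2\tau m-\theta m\mathbf 1_{\mathcal E}+C_\varepsilon(\kappa m+2)+\varepsilon(Cm+2\rho(z))+Z.$$

This bound is positive, so it also bounds $c_m$. Lemma 10(c) gives $\theta\,\mathbb P(\mathcal E)\le C\varepsilon+C_\varepsilon\kappa+o(1)$. Choose $\varepsilon$, and then $\kappa$, small enough. ∎

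All degrees of $F^\infty$ are even. Its complement therefore has exactly two black-and-white colorings in which the color changes across every edge. Choose one uniformly. Let $F^+$ be the part of $F^\infty$ in the upper half-plane.

**Definition 12 (layer).** A *layer* in the window $W=[a,b]\times[0,h]$ consists of a drawing $G$ that agrees with $F^+$ outside $W$, and a patch $\Pi$ in $W$ that anchors all defects of $G$ in $W$. The odd points of $G+\Pi$ in $W$ must be exactly the black points among $(a,0)$ and $(b,0)$. The cost of the layer is

$$\ell(G\cap W)-\ell(F^+\cap W)+\operatorname{price}(\Pi).$$

Let $\Phi_h(a,b)$ be the infimum of these costs.

Sewing along the base shows that $\Phi_h(a,b)\le2(b-a)+\rho(a,0)$. Also $\Phi_h(a,b)\ge-\ell(F^+\cap W)$. Adjacent layers combine into a layer, so $\Phi_h$ is subadditive. By Kingman's theorem, $\Phi_h(0,m)/m$ converges in $L^1$, along integers, to a variable $\Gamma_h$ that is invariant under the unit horizontal shift. Let $\overline\Gamma_h$ be its value for the opposite coloring.

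**Lemma 13.** Every fixed translation or rotation leaves $\Gamma_h$ and $\overline\Gamma_h$ almost surely unchanged. Moreover, $\gamma_h=\min(\Gamma_h,\overline\Gamma_h)$ is constant.

*Proof.* Let $\mathcal I$ be the $\sigma$-field of events of the colored configuration that are invariant under the unit shift. Since $\eta$ is ergodic, the conditional probability of such an event given $\eta$ is a constant in $\{0,\frac12,1\}$. So $\mathcal I$ is generated by at most two atoms.

Translations commute with the shift, and hence permute the atoms. Each translation is the square of another, so it fixes them. Thus $\mathcal I$ consists of the events invariant under all translations. Rotations therefore permute its atoms too, and fix them for the same reason.

Finally, $\gamma_h$ is an invariant function of $\eta$ alone. ∎

In particular, one coloring is best for all four sides of a square at once.

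**Lemma 14.** If $\tau>0$, then $g(L,L)/L\to4\inf_h\gamma_h$.

*Proof.* Put $F^*=F^\infty\cap Q_L$. By Lemma 10(b), $g(L,L)=\mathbb E[M(Q_L)-\ell(F^*)]$.

**(1) Upper bound.** Choose the better coloring. Along each side, insert a nearly optimal layer of height $h$ and length $\lfloor L-2h-2\rfloor$, centered on that side. Consider each remaining corner portion of $\partial Q_L$. The number of its terminals plus the number of its black ends is even, so we can sew along it. Lemmas 3(a) and 13 give $\limsup g(L,L)/L\le4\gamma_h$. In particular, $\inf_h\gamma_h$ is finite.

**(2) Parameters for the lower bound.** Fix a small $\varepsilon>0$. Choose a family of closed half-planes, of size depending only on $\tau\varepsilon$, with the following property. Any two points of $Q_L$ lie in one of them, within $\tau\varepsilon L/20$ of its boundary line. Include the four half-planes defining $Q_L$.

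Apply Lemma 11 to each, in coordinates where it is the lower half-plane. Use $m=3L$ and a box containing $Q_L$ in its interior. Take $\theta\le\tau\varepsilon/100$ so small that all conclusions hold with probability at least $1-\varepsilon$. Take $r$ from Lemma 7 with parameter $\varepsilon^2$.

Let $F$ be optimal in $Q_L$. Decompose $F^*\triangle F$, with $Y$ measuring the change from $F^*$ to $F$. Among the trails with both ends on side $i$, let $A_i$ collect those of diameter at least $h$, and $A_i'$ the others. Let $T_i$ be the set of ends of $A_i$.

Apply Corollary 5 in the band of height $h$ along side $i$, using Lemmas 3(d) and 10(b). It shows that $\mathbb E|T_i|/L$ is arbitrarily small when $h$ is large. Fix such an $h\ge r$. For large $L$, with probability $1-O(\varepsilon)$, Lemma 11 applies to each $T_i$, and the terms $C_{\varepsilon^2}|T_i|+Z$ of Lemma 7 are at most $C\varepsilon L$. We work on this event. Below, $o(L)$ is meant in probability.

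**(3) Trails outside the families $A_i'$.** Flip $A_i$ in $F^\infty$ and anchor its ends by Lemma 7(a). Lemma 11 gives

$$Y(A_i)\ge\tau\,\ell(U(T_i))-C\varepsilon L.\tag{7}$$

Call a trail with ends $u,v$ on different sides *far* if $|u-v|\ge\varepsilon L$. Otherwise both its ends are within $\varepsilon L$ of a corner. Flip all these corner trails and all closed trails, and sew near the corners. This is a move with empty boundary, so their total $Y$ is at least $-C\varepsilon L$.

For a far trail, use the half-plane chosen for $u,v$. Flip the trail, and join its ends to anchors at the nearest integer points of the boundary line. The price is at most $\tau\varepsilon L/10+o(L)$, uniformly over trails. Lemma 11 gives $Y\ge\tau\varepsilon L/2$. Thus far trails contribute positively. By (2) and Lemma 3(d), there are at most $C/(\tau\varepsilon)$ of them.

**(4) The families $A_i'$ give layers.** Regard side $i$ as the bottom side, and flip $A_i'$ in $F^+$. By (1) and (2), the excess in $[0,L]\times[0,r]$ is at most $CL+o(L)$. Apply both parts of Lemma 7 to $T_i$. All changes lie in $[0,L]\times[0,h]$. By (7), the total change in length plus the price is at most

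$$Y(A_i')+Y(A_i)+C\varepsilon L.\tag{8}$$

In this band, the only odd points or unanchored defects are ends of corner trails and far trails.

Divide the band into $J$ windows of length $\lfloor L/J\rfloor$ and a remainder of bounded size. For $J=J(\tau,\varepsilon)$ large, the bases that contain such ends have total length at most $4\varepsilon L$.

In each window, keep the parts of the drawing and patch between its vertical sides, and restore $F^+$ outside. If its base contains such an end, sew along the base so that the interior points of the base become even. Sew along each vertical side so that only its foot can be odd. These operations cost at most $8\varepsilon L+o(L)$ in total.

In each window, the number of odd feet has the same parity as the number of crossings of $F^\infty$ with the base. This is also the parity of the number of black feet. So the odd feet are exactly the black ones or exactly the white ones, and we have a layer for one of the two colorings. By Lemma 13, these layers cost at least $\gamma_hL-o(L)$ in total. Comparing with (8) gives

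$$Y(A_i')+Y(A_i)\ge\gamma_hL-C\varepsilon L-o(L).$$

Sum over all trails. With probability $1-O(\varepsilon)-o(1)$,

$$M(Q_L)-\ell(F^*)\ge\big(4\inf_h\gamma_h-C\varepsilon\big)L.$$

By Lemmas 3(c) and 10(b), the left side is always at least $-12L-\rho(0)$. Take expectations and let $\varepsilon\to0$. ∎

## 6 Random Euclidean graphs

We need two known results to return to a fixed number of points.

**Theorem 15 (Hardy and Littlewood [5]).** If $b_{n+1}-b_n=O(n^{-1/2})$ and $e^{-\lambda}\sum_nb_n\lambda^n/n!\to\gamma$ as $\lambda\to\infty$, then $b_n\to\gamma$.

**Theorem 16 (Su [12, Theorem 2.1 and Corollary 2.1]).** Let $H$ be a measurable functional of finite planar configurations that is translation invariant and homogeneous of degree one. Take a Poisson process of intensity $\lambda$ in $[0,1]^2$, a cell $Q$ of a partition into congruent squares, and a square $S\subset Q$ of side $b$. Let $\Delta$ be the change in $H(\text{all points})-H(\text{points in }Q)$ when the process is resampled in $S$. Assume that, uniformly for $\lambda b^2\ge1$,

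$$\mathbb E(|\Delta|-Cb)_+^2\le b^2\chi(\lambda b^2),\qquad\text{where }\chi(u)\to0\text{ as }u\to\infty.$$

Let $H_n$ be the value on $n$ uniform points. Assume that $(H_n-\mathbb EH_n)^2$ is uniformly integrable, and that the laws of $H_n$ and $H_{n+1}$ have bounded Lipschitz distance $O(n^{-1/2})$. Then $H_n-\mathbb EH_n$ converges in law to a centered, possibly degenerate, normal variable, and the variances converge to its variance.

By Lemmas 9 and 14, the limit $\gamma=\lim g(L,L)/L$ exists. The next lemma is the analogue of Rhee's lower bound for tours [11].

**Lemma 17.** $\gamma>0$.

*Proof.* Take optimal 2-matchings in the four quarters of $Q_{2L}$. Place $\lfloor L/3\rfloor$ disjoint unit discs inside two adjacent quarters, centered on their common side. Put $\varepsilon=1/500$, and call a disc *good* if:

- exactly two points lie within $1/2$ of its center, one in each quarter, and both are within $\varepsilon$ of the center;
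- every point of the concentric circle of radius $1/2$ has three points of $\eta$ within distance $\varepsilon$.

A disc is good with a fixed positive probability.

In a good disc, delete the parts inside the circle of the four edges at the two central points. This saves at least $2-4\varepsilon$. Two of the four loose ends are within $1/\sqrt2$ of each other; join them directly. Join the other two through both central points, at cost at most $1+4\varepsilon$. Attach each loose end to three points by doubled segments, at total cost at most $24\varepsilon$. The net saving exceeds $1/5$.

Shortcutting as in Lemma 3(a) gives $g(2L,2L)\le4g(L,L)-cL+C$. Hence $2\gamma\le4\gamma-c$. ∎

**Theorem 18.** Let $M_n$ be the length of an optimal 2-matching of a random Euclidean graph with $n$ vertices. There are constants $\gamma>0$ and $\sigma>0$ such that

$$\mathbb EM_n=\alpha\sqrt n+\gamma+o(1).$$

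Moreover, $M_n-\alpha\sqrt n$ converges to $\mathcal N(\gamma,\sigma^2)$ in law and with all moments.

*Proof.* **(1) The mean.** Let $X\cup\{x\}$ lie in a square. Let $d_3(x,X)$ be the distance from $x$ to the third nearest point of $X$, or the diameter of the square if $|X|<3$. Attaching $x$ by doubled segments and shortcutting gives

$$|M(X\cup\{x\})-M(X)|\le6\,d_3(x,X).\tag{9}$$

For $n$ uniform points, the right side has $L^p$ norm $O(n^{-1/2})$ for every $p$. So $b_n=\mathbb EM_n-\alpha\sqrt n$ has increments $O(n^{-1/2})$.

Let $N$ be Poisson with mean $L^2$. By scaling,

$$\mathbb Eb_N=g(L,L)/L+\alpha(L-\mathbb E\sqrt N)\longrightarrow\gamma.$$

Theorem 15 and Lemma 17 give the first assertion.

**(2) The limit law.** By (9) and Burkholder's inequality for the martingale that reveals the points, every moment of $M_n-\mathbb EM_n$ is bounded. Also $\mathbb E|M_{n+1}-M_n|=O(n^{-1/2})$.

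Let $X,X'$ agree outside a square $S$ of side $b$, and let each have at least three points in $S$. Cut an optimal solution for $X$ along $\partial S$. Sewing shows that its inner part has length at least $M(X\cap S)-Cb$. Its outer part, sewn to an optimal solution for $X'\cap S$, gives a solution for $X'$ at extra cost at most $Cb$. By symmetry,

$$|M(X)-M(X')-M(X\cap S)+M(X'\cap S)|\le C_0b.\tag{10}$$

So $|\Delta|\le2C_0b$ in Theorem 16, unless one of the two samples has fewer than three points in $S$. In that case, add three fixed points of $S$ to both samples. By (9), the resulting error has $L^4$ norm $O(\lambda^{-1/2})$, so $\chi(u)=C/u$ suffices. Theorem 16 now gives the normal limit, and the moment bounds give convergence of all moments.

**(3) The variance is positive.** Divide the unit square into cells of side $b=1/\lceil\sqrt n\rceil$. Fix $k$ so large that, for $k$ uniform points in a cell, both $M\le b$ and $M\ge(C_0+2)b$ have positive probability.

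Condition on the cell counts, so that the cells are independent. By (10), the conditional expectation of $M_n$ given the contents of one cell with $k$ points has variance at least $cb^2$. After centering, these conditional expectations are orthogonal. The expected number of such cells is at least $cn$. Hence $\liminf\operatorname{Var}M_n>0$. ∎

The fourth moment and Markov's inequality give $\mathbb P(|M_n/\sqrt n-\alpha|>\varepsilon)=O(n^{-2})$. So Theorem 18 contains the complete convergence proved in [10], and our $\alpha$ is the constant found there.

## 7 Conclusions

The 2-matching bound on random Euclidean instances has a convergent, strictly positive boundary correction. Its distribution is therefore described, up to a vanishing error, by the three constants $\alpha$, $\gamma$ and $\sigma$.

The proof gives neither a rate nor a numerical value for $\gamma$, and it does not decide whether the tension vanishes. It also relies on flipping alternating trails independently, which can destroy the connectivity of a tour. It therefore does not give the corresponding expansion for the TSP itself.
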